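# Global Minimizers in Multi-Parametric Nonconvex Optimization: Polynomially Many Active Sets after a Random Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the index sets that are active at a global minimizer somewhere in a Lipschitz family of optimization problems with $k$ parameters. Two classes with normalized data are treated: possibly indefinite quadratic problems on $\mathbb R^n$ with affine equality and inequality constraints, and problems on a bounded open cube with arbitrary $C^2$ objective and inequality constraints. The family receives a single random perturbation of size $\sigma$. In the first class all coefficients are perturbed; in the second, a random affine function is added to each function. We prove that the expected number of active sets is at most $(2N/\sigma)^{\kappa(k+1)}$, where $N$ counts variables and constraints and $\kappa$ is an absolute constant. Neither convexity nor a constraint qualification is assumed. The linear growth of the exponent in $k$ is necessary.

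**Keywords:** multi-parametric optimization, indefinite quadratic problems, global minimizers, active index sets, smoothed analysis

**AMS subject classification:** 90C31, 90C26, 90C20, 60D05

## 1. Introduction

The solution of a parametric optimization problem $P(t)$ is pieced together from solutions of equality constrained problems, one for each active index set that occurs. Genericity theory describes how the pieces meet. Jongen, Jonker and Twilt [10] showed that a generic one-parameter family has five types of generalized critical points (g.c. points). Type 1 is the nondegenerate one, and the active set changes at types 2 and 5. Jonker, Still and Twilt [11] proved that only these three types survive in generic families $PQ(t)$ with quadratic objective and affine constraints, the other two being displaced to infinity. They proposed their work as a step towards understanding smooth families with several parameters. Günzel [7] later related the local structure of stationary point sets in such families to convex quadratic problems.

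These theorems do not say *how many* pieces there are. Yet this number decides whether a piecewise description is of any use. It can be exponential already for linear programs with one parameter (Murty [15]). For indefinite quadratic problems, exponentially many local minimizers can persist under perturbation.

We show that the global minimizers behave much better. If genericity is produced by a small random perturbation, then for every fixed number of parameters they use only polynomially many active sets, in expectation. This holds for the class $PQ(t)$ of [11], with all coefficients moving and with minimizers that may escape to infinity. It also holds for arbitrary nonconvex $C^2$ problems with inequality constraints on a cube.

The probabilistic model is that of Spielman and Teng [18]. Their shadow bound and its improvements [2,8] concern linear programs with one parameter in the objective. Similar bounds are known for the regularization path of the Lasso [13,17]. All of these problems are convex. On the nonconvex side, the closest results concern discrete problems with random linear data: the isolation estimates of Beier and Vöcking [3] and the bounds on Pareto sets in [5,16]. There, distinct solutions are a fixed distance apart. Smoothed iteration counts for continuous optimization methods are studied in [6]. We know of no published polynomial bound for the number of active sets in nonconvex continuous families.

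The difficulty is that local minimizers with different active sets can cluster at arbitrarily small scales. We prove that a large cluster forces about $q^2$ approximate equations on a $(q,q)$-block of the constraint gradients. On the other hand, such a block affects the location of the global minimizer through only $2q$ numbers. For large $q$ the first effect dominates.

Section 2 fixes the setting. Section 3 states the theorems, and section 4 gives three examples. The proofs occupy section 5, where we also indicate the origin of the tools.

## 2. Generalities

Throughout, $T=[0,1]^k$ with $k\geq0$, $J=\{1,\dots,s\}$ and $0<\sigma\leq1$. The Euclidean norm is $|\cdot|$ and the maximum norm is $|\cdot|_\infty$. *Noise of size $\sigma$* means a collection of independent random variables which are either all uniform on $[-\sigma,\sigma]$ or all Gaussian with mean $0$ and variance $\sigma^2$. The noise is drawn once and does not depend on $t$.

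**Linear-quadratic families.** For $t\in T$ consider

$$
\min_{x\in\mathbb R^n}\ \tfrac12x^{\mathrm T}A(t)x+a^{\mathrm T}(t)x\quad\text{subject to}\quad B(t)x+b(t)=0,\quad C(t)x+c(t)\leq0. \qquad PQ(t)
$$

The matrix $A(t)$ is symmetric, and there are $m<n$ equalities and $s$ inequalities. Put $N=n+m+s$. The family is *normalized* if every entry of $A,a,B,b,C,c$ is bounded by $1$ in modulus and has Lipschitz constant at most $1$ with respect to $|\cdot|_\infty$. We *perturb* it by adding noise to the entries of $a,B,b,C,c$ and to the upper triangle of $A$, keeping $A$ symmetric.

For $J_0\subset J$, let $D_{J_0}(t)x+d_{J_0}(t)$ collect the equality constraints and the inequality constraints indexed by $J_0$. A minimizer with active set $J_0$ solves, together with a Lagrange vector $\eta$, the system

$$
M_{J_0}(t)\begin{bmatrix}x\\ \eta\end{bmatrix}+\begin{bmatrix}a(t)\\ d_{J_0}(t)\end{bmatrix}=0,\qquad M_{J_0}=\begin{bmatrix}A&D_{J_0}^{\mathrm T}\\ D_{J_0}&0\end{bmatrix}. \tag{1}
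$$

Following [11], a feasible solution of (1) with active set $J_0$ is a *g.c. point of type 1* if $M_{J_0}(t)$ is nonsingular and no multiplier of an active inequality vanishes.

**Nonlinear families.** Let $X=(-2,2)^n$. A *problem* is a tuple $F=(f_0,f_1,\dots,f_s)$ of $C^1$-functions on $[-3,3]^n$. It stands for

$$
\min_{x\in X} f_0(x)\quad\text{subject to}\quad f_j(x)\leq0,\quad j\in J.
$$

Here $N=n+s$. Let $\mathcal A(F)$ be the collection of all sets $\{j\in J\mid f_j(x)=0\}$, where $x$ runs through the global minimizers of this problem. It is empty if there are none. If the functions are defined on $\mathbb R^n$, then any global minimizer over $\mathbb R^n$ that lies in $X$ is counted.

By $\|F\|_l$ we denote the largest modulus on $[-3,3]^n$ of a partial derivative of order at most $l$ of a component of $F$. For a matrix $\omega=(\omega_{ji})$ with $0\leq j\leq s$ and $0\leq i\leq n$, the problem $F^\omega$ has components

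$$
f_j(x)+\omega_{j0}+\sum_{i=1}^n\omega_{ji}x_i .
$$

**Tools.** We use two theorems of John [9].

1. *Multiplier rule.* At a local minimizer $x\in X$ of $F$ there is a nonzero vector $\lambda\geq0$ with $\sum_{j=0}^s\lambda_j\nabla f_j(x)=0$ and with $\lambda_j=0$ for every inactive $j\in J$.
2. *Ellipsoid theorem.* A compact convex set of dimension $d$ contains an ellipsoid whose $d$-fold dilation about its centre contains the set.

We also need an elementary fact.

**Lemma 2.1.** *A $q$-dimensional linear subspace of $\mathbb R^d$ is the graph of a linear map of $q$ of the coordinates, with all coefficients of modulus at most $1$.*

*Proof.* In a $(d,q)$-matrix whose columns form a basis, choose $q$ rows with determinant of largest modulus. Change the basis so that these rows form the identity matrix. By Cramer's rule, all entries then have modulus at most $1$. □

## 3. Results

The letter $\kappa$ denotes an absolute constant.

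**Theorem 3.1** (Nonlinear families). *Let $F(t)$, $t\in T$, be problems of class $C^2$ with*

$$
\|F(t)\|_2\leq1,\qquad \|F(t)-F(t')\|_1\leq|t-t'|_\infty ,
$$

*and let $\omega$ be noise of size $\sigma$. Then*

$$
\mathbb E\ \#\bigcup_{t\in T}\mathcal A\big(F(t)^\omega\big)\ \leq\ (2N/\sigma)^{\kappa(k+1)} .
$$

For linear-quadratic families we can admit equality constraints and dispense with the cube.

**Theorem 3.2** (Linear-quadratic families). *Perturb a normalized family $PQ(\cdot)$ by noise of size $\sigma$. Let $W$ be the number of sets $J_0\subset J$ that are the active set of a global minimizer of the perturbed problem for some $t\in T$. Then*

$$
\mathbb E\,W\leq(2N/\sigma)^{\kappa(k+1)} .
$$

For one parameter this gives a quantitative counterpart, for global minimizers, of the theorem of the three types.

**Corollary 3.1.** *In theorem 3.2, let $k=1$, and let the entries be polynomials in $t$ of degree at most $p$, where $p\geq1$. Let $0<\varepsilon<1$. With probability at least $1-\varepsilon$ there is a set of at most*

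$$
p\,\varepsilon^{-2}(2N/\sigma)^\kappa
$$

*parameter values with the following property. Over each component of its complement in $[0,1]$, all global minimizers, if there are any, lie on a single smooth curve $(x(t),t)$ of g.c. points of type 1.*

Both theorems rest on the following statement, in which no parameter space appears.

**Theorem 3.3** (A whole neighbourhood of problems). *Let $\|F\|_2\leq1$, and let $\omega$ be noise of size $\sigma$. Then*

$$
\mathbb E\ \#\bigcup\Big\{\mathcal A(H)\ \Big|\ \|H-F^\omega\|_1\leq(\sigma/2N)^\kappa\Big\}\ \leq\ (2N/\sigma)^\kappa .
$$

*Interpretation of the theorems.* In theorem 3.3 the problem $H$ ranges over an infinite-dimensional ball, and it may be chosen after the noise is known. Even so, only polynomially many active sets can be made globally optimal, in expectation.

Theorem 3.2 says that a perturbed nonconvex quadratic family has a short explicit solution. There is a list of $W$ index sets such that, for any given $t$, almost surely a global minimizer (if one exists) is found by solving the corresponding systems (1) and taking the best feasible result. We do not claim that the list can be computed efficiently.

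Our value of $\kappa$ is large and has not been optimized. The proof uses the perturbation of the constraint gradients. Nonlinear equality constraints are not covered.

## 4. Examples

In the first two examples the noise is uniform.

**Example 1** (Global optimality is essential). Minimize $-\frac12|x|^2$ subject to $\pm x_i\leq1$, $i=1,\dots,n$. The centres of the $3^n$ faces of the cube are g.c. points of type 1, and the $2^n$ vertices are strict local minimizers.

The matrices in (1) have inverses of norm at most $2$. All inactive slacks and active multipliers are at least $1$. Hence all these points persist, with their active sets, if $\sigma$ is a small constant multiple of $n^{-2}$. So theorem 3.2 has no analogue for g.c. points or local minimizers, even when $k=0$. □

**Example 2** (The exponent must be linear in $k$). Let $n=kd$, with variables $x_{il}$ for $1\leq i\leq k$ and $1\leq l\leq d$. Consider

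$$
\min\ \sum_{i,l}\Big(\tfrac12x_{il}^2-\Big(t_i-\frac{l}{d+1}\Big)x_{il}\Big)\quad\text{subject to}\quad x\geq0 .
$$

Take $t_i=(l_i+\frac12)/(d+1)$ with $l_i\in\{0,\dots,d\}$. The minimizer then has active set $\{(i,l)\mid l>l_i\}$. Its inactive slacks and active multipliers are at least $1/(2d+2)$, and $\|M_{J_0}^{-1}\|\leq2$.

If $\sigma$ is a small constant multiple of $n^{-3}$, these signs and strict convexity survive the perturbation. Thus $W\geq(d+1)^k$. For $d\geq k$ this is at least $n^{k/2}$, whereas $2N/\sigma$ is polynomial in $n$. □

**Example 3** (A cluster). For small $h>0$, minimize $x_2-x_1^2$ subject to

$$
0\leq x_1\leq dh,\qquad x_2\geq2hl\,x_1-h^2l^2,\quad l=0,\dots,d .
$$

The $d$ vertices $\big(h(l+\frac12),\,h^2l(l+1)\big)$, $0\leq l<d$, are global minimizers of type 1. Each has two multipliers equal to $\frac12$, and neighbouring ones are at distance of order $h$.

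Thus large multipliers do not prevent clustering. Note, however, that the gradients of the constraints active in the cluster are nearly equal. Lemma 5.5 exploits a higher-dimensional form of this coincidence. □

## 5. Proofs

We write $O(a)$ for a quantity of modulus at most $(2N/\sigma)^\kappa a$, with an absolute constant $\kappa$.

Dividing all functions of a problem by a positive number changes neither its minimizers nor their active sets. So the normalizing bound $1$ may be replaced by any $L\geq1$, at the cost of replacing $\sigma$ by $\sigma/L$ in the conclusion. We call this *rescaling*.

*Reduction to uniform noise.* There are at most $(N+1)^2$ noise variables. In the Gaussian case, the probability that one of them exceeds $3\sqrt N$ in modulus is at most $2(N+1)^2e^{-9N/2}\leq2^{-N}$. Since there are only $2^s$ index sets, this event contributes at most $1$ to the expectations.

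Cover the remaining region by a grid of cubes of side $\sigma^2/(20N^3)$. On each cube the Gaussian density varies by a factor of at most $e$, so the conditional law is at most $e$ times the uniform law. Absorb the centre of the cube into the unperturbed data and rescale. Theorems 3.1–3.3 for Gaussian noise then follow from their uniform versions, with a larger $\kappa$. In proving these theorems we therefore take the noise to be uniform.

We begin with theorem 3.3. Fix $F$ with $\|F\|_2\leq1$, and put

$$
u=(\sigma/2N)^{\kappa_0},\qquad r=u^{15},\qquad \tau=u^7r^2=u^{37}. \tag{2}
$$

The proof contains finitely many $O$-estimates. Their constants depend neither on $\kappa_0$ nor on the integer $q$ introduced below. We choose the absolute constant $\kappa_0$ so large that each term $O(u)$ is as small as required.

Let $d_0=(s+1)(n+1)$, and let $\Omega_l$ be the cube of all $\omega$ with entries of modulus at most $\sigma(1+l/d_0)$, for $l=0,1,2$. The noise is uniform on $\Omega_0$, and $\operatorname{vol}\Omega_2\leq e^2\operatorname{vol}\Omega_0$. Let $V$ be the volume of a Euclidean ball of radius $r$ in $\mathbb R^n$. On pairs $(x,\omega)$ we use the measure

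$$
d\mathfrak m=\frac{dx\,d\omega}{V\,\operatorname{vol}\Omega_0}.
$$

*Idea of the proof.*

1. The $r$-neighbourhood of the nearly optimal points has small volume on average. This remains true, up to a factor $u^{-68q}$, if a $(q,q)$-block of $\omega$ may be changed at will (lemma 5.1).
2. A volume preserving change of $\omega$ gives each active set a nearly optimal representative whose multipliers and slacks are bounded away from zero (lemma 5.2).
3. Representatives of different active sets are separated, both as points and through their multipliers. If many lie in one $r$-ball, both collections are thick in $q$ directions, with $q$ large (lemmas 5.3 and 5.4).
4. This confines some $(q,q)$-block of $\omega$ to a set of relative volume $u^{q^2}$ (lemma 5.5).

Step 1 plays the role of the isolation estimates in [3], and its change of variables is modelled on Minty's parametrization of monotone graphs [14]. Step 2 adapts the use of large slacks and multipliers in the analysis of the simplex method [1,2,12]. Step 4 is a quantitative form of a classical fact about matrix games: large sets of optimal strategies for both players force a loss of rank [4].

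**Definition 5.1.** A point $y\in X$ is *nearly optimal* for $G=(g_0,\dots,g_s)$ if $g_j(y)\leq u^2r^2$ for all $j\in J$, and no $z\in X$ satisfies

$$
g_0(z)-g_0(y)<-\theta\quad\text{and}\quad g_j(z)<-\theta\ \text{ for all }j\in J,\qquad\text{where }\theta=u^2\big(r^2+|z-y|^2\big). \tag{3}
$$

Let $R\subset J$ and $U\subset\{1,\dots,n\}$ both have $q\geq0$ elements. An *$(R,U)$-block* is an $(s+1,n)$-matrix $Z$ that vanishes outside $R\times U$ and has entries of modulus at most $3$. We write $G+Z$ for the problem $z\mapsto G(z)+Zz$. Its objective is that of $G$.

**Lemma 5.1.** *Let $E_{R,U}$ be the set of all $(x,\omega)\in\mathbb R^n\times\Omega_1$ such that, for some $(R,U)$-block $Z$, the problem $F^\omega+Z$ has a nearly optimal point $y$ with $|y-x|\leq r$. Then*

$$
\mathfrak m(E_{R,U})\leq e^3u^{-68q}.
$$

(This set, like the others measured below, is a projection of a Borel set in a complete separable metric space, and hence Lebesgue measurable.)

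*Proof.* For fixed $x$ within distance $r$ of $X$, define a translation $\omega\mapsto\bar\omega$ by requiring, in every component,

$$
F^\omega(z)=F^{\bar\omega}(z)+u\big(2x^{\mathrm T}z-|x|^2\big).
$$

The entries change by $O(u)$, so $\Omega_1$ is mapped into $\Omega_2$. Put $\Phi(z)=F^{\bar\omega}(z)+u|z|^2$, with components $\varphi_j$. Then

$$
F^\omega(z)=\Phi(z)-u|z-x|^2 .
$$

By Fubini's theorem it suffices to show that, for each fixed $\bar\omega$, the admissible points $x$ fill a volume of at most $e\,u^{-68q}V$.

Fix $\bar\omega$, and thereby $\Phi$. Consider all triples $(x,Z,y)$ such that $|y-x|\leq r$ and $y$ is nearly optimal for $\Phi+Z-u|\cdot-x|^2$. Classify them by the cell of a grid of mesh $u^3r^2=u^{33}$ that contains

$$
\big(y_U,\,(Zy)_R\big)\in\mathbb R^{2q}.
$$

These coordinates are $O(1)$, so there are at most $u^{-68q}$ classes.

In a nonempty class, choose $(x',Z',y')$ with $\varphi_0(y')$ within $u^2r^2$ of its infimum over the class. Let $(x,Z,y)$ be any member of the same class. Then

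$$
|(Z-Z')y'|_\infty\leq|Z(y'-y)|_\infty+|Zy-Z'y'|_\infty=O(u^3r^2)\leq u^2r^2 .
$$

Put $G=\Phi+Z-u|\cdot-x|^2$ and $\rho=|y'-x|$. The point $y'$ violates the constraints of its own problem by at most $u^2r^2$, and $|y'-x'|\leq r$. Hence

$$
g_j(y')\leq2u^2r^2+ur^2-u\rho^2,\qquad j\in J .
$$

By the choice of $y'$, and since $|y-x|\leq r$, the same bound holds for $g_0(y')-g_0(y)$. As $y$ is nearly optimal for $G$, the point $z=y'$ cannot satisfy (3). Therefore

$$
2u^2r^2+ur^2-u\rho^2\ \geq\ -u^2\big(r^2+|y'-y|^2\big)\ \geq\ -u^2(3r^2+2\rho^2).
$$

This means $(1-2u)\rho^2\leq(1+5u)r^2$, so $\rho\leq(1+1/n)r$. All points $x$ of the class thus lie in one ball about $y'$, of volume at most $eV$. □

**Definition 5.2.** Let $J_0\subset J$ and $\nu\in J_0\cup\{0\}$. A nearly optimal point $y$ of $G$ is a *$(J_0,\nu)$-point* if there is a vector $\lambda=(\lambda_0,\dots,\lambda_s)\in[0,2]^{s+1}$ such that:

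(i) $\lambda_\nu=1$, $\ \lambda_j\geq u^3$ for $j\in J_0$, and $\lambda_j=0$ for $j\in J\setminus J_0$;

(ii) $\big|\sum_{j=0}^s\lambda_j\nabla g_j(y)\big|\leq r$;

(iii) $|g_j(y)|\leq u^2r^2$ for $j\in J_0$, and $|g_j(y)|\leq\tau$ for $j\in J_0\setminus\{\nu\}$;

(iv) $g_j(y)\leq-u^3r^2$ for $j\in J\setminus J_0$.

Let $K(x,\omega)$ be the number of pairs $(J_0,\nu)$ for which $F^\omega$ has a $(J_0,\nu)$-point within distance $r$ of $x$.

**Lemma 5.2.** *We have*

$$
\mathbb E\ \#\bigcup\big\{\mathcal A(H)\ \big|\ \|H-F^\omega\|_1\leq\tau\big\}\ \leq\ \int_{\mathbb R^n\times\Omega_1}K\,d\mathfrak m .
$$

*Proof.* Let $S_{J_0,\nu}$ consist of the pairs $(x,\omega)\in\mathbb R^n\times\Omega_0$ with the following property. Some $H=(h_0,\dots,h_s)$ with $\|H-F^\omega\|_1\leq\tau$ has a global minimizer $y$, with $|y-x|\leq r$ and active set $J_0$, and with a John multiplier $\bar\lambda$ whose largest component is $\bar\lambda_\nu=1$.

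Every index set counted on the left contributes a whole ball of points $x$, for some $\nu$. So the expectation is at most $\sum_{J_0,\nu}\mathfrak m(S_{J_0,\nu})$.

Fix $J_0$, $\nu$ and $x$. Put $J_1=J_0\setminus\{\nu\}$ and $G=F^\omega$. Let $\ell_j$ be the first-order Taylor polynomial of $g_j$ at $x$. Define $G'$ by

$$
g'_\nu=g_\nu-u^3\sum_{j\in J_1}\ell_j,\qquad g'_j=g_j-2u^3r^2\quad(j\in J\setminus J_0), \tag{4}
$$

leaving the other components unchanged.

Then $G'=F^{\omega'}$ for a matrix $\omega'$. The map $\omega\mapsto\omega'$ adds to row $\nu$ an affine function of the rows in $J_1$, and it translates the rows in $J\setminus J_0$. Hence it is injective and preserves volume. It changes entries by $O(u^3)$, so it maps $\Omega_0$ into $\Omega_1$. The lemma follows once we show that, for $(x,\omega)\in S_{J_0,\nu}$, the minimizer $y$ is a $(J_0,\nu)$-point of $G'$.

*Verification of (i) and (ii).* Put $\lambda_j=\bar\lambda_j+u^3$ for $j\in J_1$, and $\lambda_j=\bar\lambda_j$ otherwise. Then (i) holds, and

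$$
\sum_j\lambda_j\nabla g'_j(y)=\sum_j\bar\lambda_j\nabla g_j(y)+u^3\sum_{j\in J_1}\big(\nabla g_j(y)-\nabla g_j(x)\big)=O(\tau+u^3r).
$$

This gives (ii).

*Verification of (iii) and (iv).* We have $|g_j(y)|\leq\tau$ on $J_0$ and $g_j(y)\leq\tau$ on $J\setminus J_0$. For $j\in J_1$, Taylor's formula gives $\ell_j(y)=O(r^2)$. Thus

$$
g'_\nu(y)-g_\nu(y)=O(u^3r^2). \tag{5}
$$

Now (iii) and (iv) follow from (4) and (5).

*Verification of near optimality.* The bounds $g'_j(y)\leq u^2r^2$ are contained in (iii) and (iv). Suppose that $z\in X$ satisfies (3) for $G'$. For $j\in J_1$ we then have $g_j(z)=g'_j(z)<0$, and hence

$$
\ell_j(z)\leq O(|z-x|^2)=O(r^2+|z-y|^2).
$$

By (4), it follows that $g_j(z)\leq g'_j(z)+\theta/4$ for every $j\in J\cup\{0\}$. Moreover $|g_0(y)-g'_0(y)|\leq\theta/4$: this is (5) if $\nu=0$, and trivial otherwise. Finally, $2\tau\leq\theta/4$.

Consequently $h_j(z)<0$ for all $j\in J$, and $h_0(z)<h_0(y)$. This contradicts the global optimality of $y$ for $H$. □

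**Lemma 5.3.** *Let $G=F^\omega$ with $\omega\in\Omega_1$. Let $y$ be a $(J_0,\nu)$-point and $y'$ a $(J_0',\nu)$-point of $G$, with multipliers $\lambda$ and $\lambda'$. Assume that $J_0\neq J_0'$, $|y-y'|\leq2r$ and $|g_0(y)-g_0(y')|\leq\tau$. Then*

$$
|y-y'|\geq u^7r\qquad\text{and}\qquad|\lambda_J-\lambda'_J|\geq u^3 .
$$

*Proof.* The second inequality is immediate from (i). By (ii) and Taylor's formula, both $\lambda^{\mathrm T}(G(y)-G(y'))$ and $\lambda'^{\mathrm T}(G(y)-G(y'))$ are $O(r|y-y'|)$. Therefore

$$
\sum_{j=0}^s(\lambda_j-\lambda'_j)\big(g_j(y)-g_j(y')\big)=O(r|y-y'|). \tag{6}
$$

We estimate the terms on the left.

- The term $j=\nu$ vanishes, and so do the terms with $j\in J\setminus(J_0\cup J_0')$.
- A term with $j\neq\nu$ and $j\in\{0\}\cup(J_0\cap J_0')$ is at least $-4\tau$.
- If $j$ lies in exactly one of $J_0$ and $J_0'$, then $j\neq\nu$. By (i), (iii) and (iv), the term is at least $u^3(u^3r^2-\tau)$.

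There is at least one term of the last kind. Since $\tau=u^7r^2$, the left side of (6) is at least $\frac12u^6r^2$. The first inequality follows. □

**Lemma 5.4.** *Let $Y\subset\mathbb R^d$, $d\leq N$, be a finite set in a ball of radius $\alpha$, with mutual distances at least $\beta$, where $0<\beta\leq\alpha$. Suppose that $\#Y>(5\alpha/\beta)^{q-1}$ for an integer $q\geq1$. Then the projection of $\operatorname{conv}Y$ onto some $q$ coordinates contains an axis-parallel cube of side $\beta/(4N^3)$.*

*Proof.* Take the ellipsoid given by John's theorem for $\operatorname{conv}Y$. Suppose that fewer than $q$ of its semi-axes have length at least $\beta/(4N)$. Then $Y$ lies within distance $\beta/4$ of an affine subspace of dimension at most $q-1$. The orthogonal projections of its points to that subspace have mutual distances at least $\beta/2$, and they lie in a ball of radius $\alpha$. Comparing volumes gives $\#Y\leq(1+4\alpha/\beta)^{q-1}$, a contradiction.

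So $\operatorname{conv}Y$ contains a $q$-dimensional disc of radius $\beta/(4N)$. Apply lemma 2.1 to its direction space. If a vector of that space has its $q$ distinguished coordinates bounded by $\beta/(4N^3)$, then its length is at most $N^{3/2}\beta/(4N^3)\leq\beta/(4N)$. Hence the projection of the disc contains the required cube. □

For $x$ within distance $r$ of $X$, $\omega\in\Omega_1$ and $v\in\mathbb R$, we linearize $G=F^\omega$ at $x$ and subtract $v$ from the objective:

$$
\Gamma(\Delta)=G(x)+\nabla G(x)\Delta-(v,0,\dots,0)^{\mathrm T},
$$

where $\nabla G$ is the Jacobian matrix. Define the convex sets

$$
\begin{aligned}
\Pi&=\big\{\Delta\in\mathbb R^n\ \big|\ |\Delta|\leq r,\ \ \Gamma_j(\Delta)\leq r^2/u\ \text{ for }j=0,\dots,s\big\},\\
\Lambda&=\big\{\lambda\in[0,2]^{s+1}\ \big|\ \lambda^{\mathrm T}\Gamma(\Delta)\geq-r^2/u\ \text{ for all }|\Delta|\leq r\big\}.
\end{aligned}
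$$

Let $y$ be a $(J_0,\nu)$-point of $G$ with multiplier $\lambda$, such that $|y-x|\leq r$ and $v\leq g_0(y)\leq v+\tau$. Then

$$
y-x\in\Pi\qquad\text{and}\qquad\lambda\in\Lambda. \tag{7}
$$

Indeed, Taylor's formula gives $\Gamma_j(y-x)\leq O(r^2)$ for every $j$. For $|\Delta|\leq r$, Taylor's formula and (ii) give

$$
\lambda^{\mathrm T}\Gamma(\Delta)=\lambda^{\mathrm T}G(y)-\lambda_0v+O(r^2),
$$

and this is $O(r^2)$ by (i) and (iii).

A *$q$-pattern* $\pi=(R,U,Q_1,Q_2)$ consists of:

- sets $R\subset J$ and $U\subset\{1,\dots,n\}$ with $q$ elements each;
- a closed cube $Q_1\subset[0,2]^R$ of the standard grid of mesh $u^4$;
- a closed cube $Q_2\subset[-r,r]^U$ of the standard grid of mesh $u^8r$.

There are at most $(4N^2u^{-12})^q\leq u^{-13q}$ such patterns. For $q=0$ there is just the empty one.

Let $E(v,\pi)$ be the set of all $(x,\omega)\in\mathbb R^n\times\Omega_1$ such that $F^\omega$ has a nearly optimal point within distance $r$ of $x$, the projection of $\Lambda$ to the coordinates $R$ contains $Q_1$, and the projection of $\Pi$ to the coordinates $U$ contains $Q_2$. For $q=0$ only the first condition is imposed.

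**Lemma 5.5.** *For every $v$ and every $q$-pattern $\pi$,*

$$
\mathfrak m\big(E(v,\pi)\big)\leq e^3u^{q^2-68q}.
$$

*Proof.* For $q=0$ this is lemma 5.1. Let $q\geq1$. Fix $x$ and all entries of $\omega$ outside $R\times U$. The remaining $q^2$ entries range over a cube, which we call a fibre. Its side lies between $2\sigma$ and $3$.

Suppose that $(x,\omega)$ and $(x,\omega')$ lie in the same fibre and both belong to $E(v,\pi)$. Primes will indicate the objects belonging to $\omega'$. Let $Z$ be the $(q,q)$-submatrix of $\omega'-\omega$ on $R\times U$.

Given $\xi\in Q_1$ and $\zeta\in Q_2$, choose $\lambda\in\Lambda$ with $\lambda_R=\xi$, and $\Delta'\in\Pi'$ with $\Delta'_U=\zeta$. Then

$$
\xi^{\mathrm T}Z(x_U+\zeta)=\lambda^{\mathrm T}\Gamma'(\Delta')-\lambda^{\mathrm T}\Gamma(\Delta')\leq(2s+3)\,r^2/u .
$$

Interchanging $\omega$ and $\omega'$ replaces $Z$ by $-Z$. Hence

$$
\big|\xi^{\mathrm T}Z(x_U+\zeta)\big|\leq(2s+3)\,r^2/u\qquad\text{on }Q_1\times Q_2 .
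$$

Take the mixed difference of this expression along an edge of $Q_1$ in direction $j$ and an edge of $Q_2$ in direction $i$. This gives

$$
|Z_{ji}|\,u^4\,u^8r\leq4(2s+3)\,r^2/u .
$$

Since $r=u^{15}$, we obtain $|Z_{ji}|=O(u^2)\leq\sigma u$. Thus $E(v,\pi)$ occupies at most the fraction $u^{q^2}$ of any fibre.

Any two points of a fibre differ by an $(R,U)$-block. So a fibre that meets $E(v,\pi)$ is entirely contained in $E_{R,U}$. By Fubini's theorem,

$$
\mathfrak m\big(E(v,\pi)\big)\leq u^{q^2}\,\mathfrak m(E_{R,U}),
$$

and lemma 5.1 completes the proof. □

**Proof of theorem 3.3.** For $\omega\in\Omega_1$, the objective $g_0$ of $F^\omega$ is $O(1)$ on $X$. Choose a fixed set of $O(1/\tau)$ numbers $v$ such that the intervals $[v,v+\tau]$ cover all its possible values.

Let $K_{\nu,v}(x,\omega)$ be the number of sets $J_0$ for which $F^\omega$ has a $(J_0,\nu)$-point $y$ with $|y-x|\leq r$ and $v\leq g_0(y)\leq v+\tau$. Then $K\leq\sum_{\nu,v}K_{\nu,v}$.

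Suppose that $K_{\nu,v}(x,\omega)\geq1$. Let $q\geq0$ be the least integer with $K_{\nu,v}(x,\omega)\leq u^{-8q}$. We claim that $(x,\omega)\in E(v,\pi)$ for some $q$-pattern $\pi$. This is clear if $q=0$.

For $q\geq1$, choose one point $y$ and one multiplier $\lambda$ for each counted set $J_0$. There are more than $u^{-8(q-1)}$ of these pairs. By lemma 5.3 we may apply lemma 5.4 twice:

- to the vectors $y-x$, with $\alpha=r$ and $\beta=u^7r$;
- to the vectors $\lambda_J$, with $\alpha=\sqrt N$ and $\beta=u^3$.

The resulting cubes have sides at least $2u^8r$ and $2u^4$, so they contain grid cubes $Q_2$ and $Q_1$. The claim now follows from (7) and the convexity of $\Pi$ and $\Lambda$.

By lemma 5.5 and the bound on the number of patterns,

$$
\int_{\mathbb R^n\times\Omega_1} K_{\nu,v}\,d\mathfrak m\ \leq\ \sum_{q=0}^{n}u^{-8q}\,u^{-13q}\,e^3u^{q^2-68q}\ =\ e^3\sum_{q=0}^nu^{q^2-89q}.
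$$

For every integer $q$ we have $q^2-89q\geq-1980$. Summing over $\nu$ and $v$ gives

$$
\int_{\mathbb R^n\times\Omega_1} K\,d\mathfrak m=O\big(\tau^{-1}u^{-1980}\big)\leq u^{-2018}.
$$

In view of (2) and lemma 5.2, the theorem holds with $\kappa=2018\,\kappa_0$. □

**Proof of theorem 3.1.** Let $\delta=(\sigma/2N)^\kappa$ be the radius in theorem 3.3. Choose $\lceil1/\delta\rceil^k$ points of $T$ such that every $t\in T$ has distance at most $\delta$, in the maximum norm, from one of them, say $t'$. Then $\|F(t)^\omega-F(t')^\omega\|_1\leq\delta$. Apply theorem 3.3 to each $F(t')$ and add the estimates. □

To pass to theorem 3.2, we first admit equality constraints and then treat minimizers of large norm.

**Lemma 5.6.** *Consider a normalized linear-quadratic family with arbitrary $n,m\geq0$ and $n+m+s\leq N$. Add uniform noise of size $\sigma$ to $a,B,b,C,c$, but not to $A$. Then the expected number of sets that are, for some $t$, the active set of a global minimizer with $|x|_\infty\leq1$ is at most $(2N/\sigma)^{\kappa(k+1)}$.*

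*Proof.* Write $P=2N/\sigma$. In this proof the matrices include their noise. For $m=0<n$, the assertion follows from theorem 3.1 by rescaling, since a constant added to the objective is irrelevant.

*Step 1: elimination of the equalities.* Let $0<m<n$, and condition on the noise in $B$ and $b$. Let $\beta$ be the minimum of $1$ and of the smallest singular values of $B(t)$, $t\in T$. Assume that $\beta>0$.

At a given $t_0$, choose $m$ columns of $B(t_0)$ with determinant of largest modulus, and write $B=[B_1\ B_2]$ accordingly. By Cramer's rule, the entries of $B_1^{-1}(t_0)B(t_0)$ have modulus at most $1$. Hence $\|B_1^{-1}(t_0)\|\leq n/\beta$. It follows that $\|B_1^{-1}(t)\|\leq2n/\beta$ whenever $|t-t_0|_\infty\leq\beta/(2n^2)$. We can cover $T$ by $(O(1)/\beta)^k$ subcubes on each of which one choice of columns works in this way.

On such a subcube, substitute

$$
x^{(1)}=-B_1^{-1}(t)\big(B_2(t)x^{(2)}+b(t)\big)
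$$

in the objective and the inequalities. Condition also on the noise in those entries of $a$ and $C$ that multiply $x^{(1)}$. What remains is a family in $x^{(2)}$ with inequality constraints only. Its norms and Lipschitz constant are $O(\beta^{-3})$, and the unused noise perturbs it by affine functions as in theorem 3.1.

A global minimizer with $|x|_\infty\leq1$ yields a global minimizer $x^{(2)}\in X$ with the same active set. By theorem 3.1 and rescaling, the conditional expectation of our count is at most

$$
(P/\beta)^{\kappa_1(k+1)} \tag{8}
$$

for an absolute constant $\kappa_1$.

*Step 2: the case $n-m\leq(\kappa_1+1)(k+1)$.* Almost surely, no $n+k+1$ of the constraint functions vanish at a common point $(x,t)$. Otherwise, given the other noise, the noise in their constant terms would lie in the image of $\mathbb R^n\times T$ under a locally Lipschitz map to $\mathbb R^{n+k+1}$. This image is a null set.

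So every active set has at most $n-m+k$ elements. The number of such sets is at most $(s+1)^{(\kappa_1+2)(k+1)}$, as required. This case includes $n=0$ and $m\geq n$.

*Step 3: the case $m>0$ and $n-m>(\kappa_1+1)(k+1)$.* Suppose that $\beta\leq\varepsilon<1$. Then, at one of $(O(1)/\varepsilon)^k$ fixed grid points $t$, the matrix $B(t)$ has a singular value at most $2\varepsilon$. Some row of this matrix therefore lies within $2\sqrt m\,\varepsilon$ of the span of the other rows.

By lemma 2.1, that span is a graph over at most $m-1$ coordinates. Condition on the other rows and on these coordinates of the chosen row. Each of its remaining coordinates, of which there are at least $n-m+1$, must then lie in an interval of length $O(\varepsilon)$. For a suitable $L=O(1)$ with $L\geq2$, this gives

$$
\Pr(\beta\leq\varepsilon)\leq L\,(L/\varepsilon)^k(L\varepsilon)^{n-m+1}.
$$

In particular, $\beta>0$ almost surely, and

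$$
\Pr\big(\beta\leq2^{-l}/L\big)\leq L^{2k+1}\,2^{-l(n-m-k)},\qquad l=0,1,2,\dots
$$

The expectation of (8) is therefore at most

$$
(PL)^{\kappa_1(k+1)}+L^{2k+1}\sum_{l\geq0}2^{-l(n-m-k)}\big(2^{l+1}PL\big)^{\kappa_1(k+1)} .
$$

Since $n-m-k\geq\kappa_1(k+1)+1$, this is at most $P^{\kappa(k+1)}$. □

**Proof of theorem 3.2.** For minimizers with $|x|_\infty\leq1$, condition on the noise in $A$, rescale, and apply lemma 5.6.

Now let $x$ be a global minimizer with $|x|_\infty=|x_i|>1$. Put $w=1/|x_i|$ and $y=wx$, so that $y_i=\pm1$. The other coordinates of $y$ have modulus at most $1$. They form a global minimizer, with the same active set, of the problem

$$
\min\ \tfrac12y^{\mathrm T}A(t)y+w\,a^{\mathrm T}(t)y\quad\text{subject to}\quad B(t)y+w\,b(t)=0,\quad C(t)y+w\,c(t)\leq0, \tag{9}
$$

in which $y_i$ is held fixed and the data include their noise.

For each of the $2n$ choices of $i$ and of the sign, regard (9) as a family in $n-1$ variables with parameters $(t,w)\in[0,1]^{k+1}$. Condition on the noise in $a,b,c$, and on all noise in $A$ except that in the off-diagonal entries of row and column $i$. The remaining noise acts as follows:

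- the off-diagonal entries of column $i$ of $A$ perturb the linear term of the objective;
- column $i$ of $B$ and $C$ perturbs the constant terms of the constraints;
- the other columns of $B$ and $C$ perturb the constraint matrices.

These variables are independent and uniform on $[-\sigma,\sigma]$. So lemma 5.6 applies after rescaling, with $k+1$ parameters. Adding the $2n+1$ estimates proves the theorem. □

**Proof of corollary 3.1.** For $m+\#J_0\leq n$, consider the following rational functions of the data:

- the determinant of $M_{J_0}$;
- the multipliers with indices in $J_0$, and the constraint values with indices in $J\setminus J_0$, at the solution $x_{J_0}$ of (1);
- the differences $v_{J_0}-v_{J_0'}$ of the objective values at these solutions, for $J_0\neq J_0'$.

None of them vanishes identically. This is clear for the determinant. If it is nonzero, then $(x,\eta)$ is an invertible linear function of $(a,d_{J_0})$, which settles the multipliers. A constraint value with $j\notin J_0$ contains $c_j$ as an additive term on which $x_{J_0}$ does not depend. Finally, if $j\in J_0\setminus J_0'$, then the derivative of $v_{J_0}-v_{J_0'}$ with respect to $c_j$ is the $j$-th multiplier for $J_0$.

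For $m+\#J_0>n$, consider instead the determinant of $n+1$ fixed rows of $[D_{J_0}\ d_{J_0}]$. It is not identically zero, and it vanishes whenever $J_0$ is the active set of a feasible point.

Almost surely all these functions are nonzero at the perturbed data for $t=0$. They are then nonzero rational functions of $t$. By Cramer's rule, the differences of values have numerators of degree at most $(4N+1)p$. The other functions have numerators of degree at most $(N+1)p$.

Remove from $[0,1]$ the zeros of these numerators, using only the $W$ sets counted in theorem 3.2 and the pairs formed from them. This removes at most $5N^2pW^2$ points.

On each remaining interval, each of the corresponding curves $x_{J_0}(t)$ is either infeasible throughout or consists of g.c. points of type 1. Their objective values are strictly ordered, and the order does not depend on $t$. A global minimizer has one of the $W$ active sets, so it lies on one of the feasible curves. This must be the curve with the smallest value.

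By theorem 3.2 and Markov's inequality, $W\leq\varepsilon^{-1}(2N/\sigma)^{2\kappa}$ with probability at least $1-\varepsilon$. The corollary follows after enlarging $\kappa$. □
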